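# Isotonic Regression in High Dimensions: Subquadratic Cone Programs of Small Width Cannot Even Approximate the Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auxiliary variables can greatly reduce the number of order constraints in isotonic regression. This paper determines when, for the worst set of $n$ points in $d$-dimensional space, a truly subquadratic number of constraints can enforce the componentwise ordering even approximately. The programs considered are fixed before the data is seen, must allow every isotonic 0/1 function, and may use any number of linear equations.

For every $\epsilon>0$ there are $c,\delta>0$ and, for all large $n$, a set of $n$ points in $\{0,1\}^d$, $d\le c\lg n$, with the following property. Every program with at most $n^{2-\epsilon}$ constraints of *width* at most $n^\delta$ allows a $[0,1]$-valued function $g$ with $g(u)-g(v)>1-n^{-\delta}$ for some $u\prec v$. This width covers linear inequalities, second-order cones of any dimension, semidefinite blocks of order $n^\delta$, and arbitrary convex constraints on $n^{\delta/2}$ variables. Conversely, logarithmic dimension, polynomial width, and a polynomial approximation factor each permit a truly subquadratic program.

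As corollaries, there are bipartite graphs on which all programs of this size and width have integrality gap above $n^\delta$ for vertex cover with 0/1 weights, and bipartite graphs whose stable set polytopes have extension complexity $n^2/2^{O(\lg^{4/5}n)}$.

**Keywords:** isotonic regression, multidimensional ordering, extended formulation, cone programming, integrality gap, vertex cover

## 1 Introduction

Let $V$ be a set of $n$ points in $d$-dimensional space. For distinct $u,v\in V$ write $u\prec v$ iff no coordinate of $u$ exceeds the corresponding coordinate of $v$. A function $g$ on $V$ is *isotonic* iff $g(u)\le g(v)$ for every such *comparable pair*. An $L_p$ *isotonic regression* of data $f$ is an isotonic function nearest to $f$ in a weighted $L_p$ metric [3]. Finding one is a convex optimization problem, but written out directly it can have $\Theta(n^2)$ constraints.

Stout [26] showed that for fixed $d$ nearly all of these can be avoided. His rendezvous vertices are auxiliary variables $r$ appearing in constraints $g(u)\le r\le g(v)$, and his condensed rendezvous graph needs only $O(n\log^{d-1}n)$ constraints. He proved that no graph does better when $d=2$, and asked about higher dimensions.

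The motivation was to make regression feasible with many independent variables, and for that purpose a graph is only one possibility. A solver accepts general linear inequalities, quadratic constraints and semidefinite constraints, and most users would accept a fit that is nearly isotonic. Using all of this freedom, can the order constraints always be compressed?

We show that they cannot. Section 2.1 assigns a *width* to each convex constraint. It is 1 for a linear inequality, at most 2 for a second-order cone of any dimension, and at most $b$ for a $b\times b$ semidefinite block. Say that a program *$\rho$-enforces* $u\prec v$ iff every $[0,1]$-valued $g$ that it allows has
$$g(u)-g(v)\le 1-1/\rho .$$
Thus $\rho=1$ is exact enforcement. For large $\rho$ the requirement is very weak, since the range of $g$ already gives $g(u)-g(v)\le1$.

Theorem 9 shows that for every $\epsilon>0$ there are point sets of dimension $O_\epsilon(\log n)$ on which a program with $n^{2-\epsilon}$ constraints of width $n^\delta$, $\delta=\Omega(\epsilon^5)$, fails to $n^\delta$-enforce almost all comparable pairs. The only other assumptions are that the program does not depend on the data and allows all isotonic 0/1 functions. On these sets there is data which the program returns unchanged, although its $L_\infty$ distance from the isotonic functions is nearly the largest possible.

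Theorem 10 shows that no parameter can be substantially improved. In the worst case, $\rho$-enforcing the order with width $a$ takes $n^{2-o(1)}$ constraints iff
$$d=\omega(\log n),\qquad a=n^{o(1)},\qquad \rho=n^{o(1)} .$$

The proof averages solutions of the program. We take a family of isotonic functions and, for a pair $u\prec v$, combine their solutions with weights
$$(\text{weights favoring } g(u)=1)+(\text{weights favoring } g(v)=0)-(\text{uniform weights}).$$
The combination nearly reverses the pair and satisfies every linear equation. After a small correction it also satisfies any given constraint, unless both $u$ and $v$ are among a few points exceptional for that constraint. Hence each constraint protects few pairs.

Section 3 constructs the points, Section 4 proves the lower bound, and Section 5 derives its consequences. Section 6 discusses limitations. The Appendix gives the upper bound for logarithmic dimension.

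## 2 Background

Graphs with auxiliary vertices which represent an order have been studied as Steiner transitive-closure spanners [5] and as rectifier networks [17]. For them, nearly quadratic lower bounds are classical when the dimension is unrestricted: a dense order without large complete bipartite pieces cannot be compressed much [17].

That argument does not apply to linear programs. The least number of inequalities in a linear program projecting onto a polytope is its *extension complexity* [28]. For an order of height two, the $[0,1]$-valued isotonic functions form, after reflecting some coordinates, the stable set polytope of a bipartite graph. Aprile, Faenza, Fiorini, Huynh and Macchia [1] showed that such polytopes have extension complexity $O(n^2/\log n)$, and that some require $\Omega(n\log n)$. This is the best published lower bound known to us, and it concerns exact linear programs. A recent preprint [29] gives a near-cubic bound for a different polytope, that of spanning trees.

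Lower bounds for approximate linear programs [4, 6, 8, 20], for other cones [13], and for semidefinite blocks of fixed size [11] have mostly concerned NP-hard problems. In the other direction, one semidefinite constraint of order $n+1$ describes the stable set polytope of any bipartite graph exactly [15]. Some bound on width is therefore unavoidable.

Several known ideas are used below.

- Our isotonic functions are monotone span programs [18].
- Signed weights are the usual tool for proving that formulations are large [8, 24].
- Splitting a weight function into well-spread pieces follows [12, 20].
- Zooms in families of subspaces come from Khot, Minzer and Safra [19]. Lemma 8 is a weak relative of the inequalities for global functions in [10, 22], and its proof uses the Cauchy–Schwarz argument of [14].
- Algebraic curves were used to keep dimension logarithmic by Rubinstein [25], in the study of algorithms for orthogonal vectors and related problems [27].

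### 2.1 Formulations

A *formulation* for $V$ has finitely many real variables, including $g(v)$ for $v\in V$. It consists of any system of linear equations together with *constraints*
$$y_i\in C_i,\qquad 1\le i\le N,$$
where $y_i$ is a vector of affine functions of the variables and $C_i$ is a finite-dimensional convex cone containing 0. A function $g$ is *feasible* iff it extends to a solution. We require that every isotonic $g:V\to\{0,1\}$ be feasible. The *size* is $N$; variables and equations are free. A general convex constraint $x\in C$ fits this form, as $(x,1)\in\{(tx',t):x'\in C,\ t\ge0\}$.

A *Euclidean seminorm* is the square root of a positive semidefinite quadratic form. A cone $C$ has *width at most $a$* iff, for every random vector $y$ taking finitely many values in $C$, there is a Euclidean seminorm on the span of these values such that
$$\mathbf E\|y\|\le a,\qquad\text{and}\qquad \mathbf Ey+v\in C\ \text{ for all } v \text{ in the span with }\|v\|<1. \tag{1}$$
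A formulation has width at most $a$ iff all of its cones do.

**Proposition 1** *a) A convex cone in $\mathbb R^j$ has width at most $j^{3/2}$.*

*b) A closed pointed cone with nonempty interior and a logarithmically homogeneous self-concordant barrier of parameter $\vartheta$ has width at most $\vartheta$. In particular, the half-line, any second-order cone, and the cone of $b\times b$ positive semidefinite matrices have widths at most $1$, $2$ and $b$.*

*Proof:* For a), we may assume that the values of $y$ span $\mathbb R^j$. Then $|\phi|=\mathbf E|\phi(y)|$ is a norm on linear functionals. By Auerbach's lemma there is a basis $\phi_1,\dots,\phi_j$ with $|\phi_i|=1$ and $|\phi(v)|\le|\phi|\sum_i|\phi_i(v)|$ for all $\phi$ and $v$. Let $\|v\|=(j\sum_i\phi_i(v)^2)^{1/2}$. Then $\mathbf E\|y\|\le j^{3/2}$.

If $\phi$ is nonnegative on the values of $y$ then $|\phi(v)|\le|\phi|\,\|v\|=\phi(\mathbf Ey)\|v\|$, so $\phi(\mathbf Ey+v)\ge0$ when $\|v\|<1$. By Farkas' lemma $\mathbf Ey+v$ is a nonnegative combination of values of $y$.

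For b), let $\Phi$ be the barrier, and for interior $x$ let $\|v\|_x^2=\Phi''(x)[v,v]$. We use three standard facts [23, Chapter 2]:

- $x+v\in C$ if $\|v\|_x<1$;
- $\|v\|_x\le-\Phi'(x)[v]$ for $v\in C$;
- $-\Phi'(x)[x]=\vartheta$.

Fix an interior point $x_0$ and put $x=\mathbf Ey+tx_0$, $t>0$. Then $\mathbf E\|y\|_x\le-\Phi'(x)[\mathbf Ey]\le\vartheta$. Hence these norms stay bounded on the span of the values of $y$, and converge there along some sequence $t\to0$. Since $C$ is closed, the limit satisfies (1). □

There are three ways to obtain a subquadratic formulation.

**Proposition 2** *Let $V$ be a set of $n$ points in $d$-dimensional space and $b$ a positive integer. There are formulations for $V$*

*a) of width 1 and size at most $n\lceil n/b\rceil$ which $b$-enforce every comparable pair;*

*b) of width at most $(2b)^{3/2}$ and size at most $\lceil n/b\rceil^2$ which 1-enforce every comparable pair;*

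*c) if $d\le c\lg n$, of width 1 and size $O(n^{2-\epsilon})$ which 1-enforce every comparable pair, where $\epsilon>0$ and the implied constant depend only on $c$.*

*Proof:* For a), divide the successors of each $u$ into groups of at most $b$ points, and for each group $G$ require $\sum_{v\in G}(g(v)-g(u))\ge0$. If $g$ is $[0,1]$-valued and $v\in G$ then $|G|g(u)\le g(v)+|G|-1$, so $g(u)-g(v)\le1-1/b$.

For b), divide $V$ into groups of at most $b$ points and require $g$ to be isotonic on the union of any two groups.

Part c) is proven in the Appendix. □

## 3 Multidimensional Ordering from Subspaces

We use the theorem of Chudnovsky and Chudnovsky that multiplication in finite fields has linear bilinear complexity [9]; see [2] for complete proofs and constants. It gives an absolute integer $R\ge1$ such that for every $\lambda$ there are $\mathbb F_2$-linear maps $\alpha_i,\beta_i:\mathbb F_{2^\lambda}\to\mathbb F_2$ and elements $\gamma_i\in\mathbb F_{2^\lambda}$ with
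$$xx'=\sum_{i=1}^{R\lambda}\alpha_i(x)\beta_i(x')\gamma_i\qquad\text{for all }x,x'\in\mathbb F_{2^\lambda}. \tag{2}$$

The construction has two parameters: $q=2^\lambda\ge32$, and a multiple $r$ of 96 with $r\ge R$. Let $F=\mathbb F_q$, and
$$k=r^2,\qquad h=r^4,\qquad m=2h+1,\qquad \tau=r^3/16,$$
$$B=q^{2\tau},\qquad D=q^m,\qquad Q=q^{r^5/96}.$$
There will be about $Q$ points, and all losses will be bounded by a fixed power of $D=Q^{O(1/r)}$. Subspaces are $F$-linear, a $j$-*space* is a subspace of dimension $j$, and $\perp$ refers to the standard dot product on $F^m$.

### 3.1 Scattered Lists

A *zoom* is a pair of subspaces $L\subseteq W\subseteq F^m$ with $\dim L\le h+1\le\dim W$. Its *order* is $\dim L+\operatorname{codim}W$, and its *members* are the $(h+1)$-spaces $Z$ with $L\subseteq Z\subseteq W$. Given a zoom, let $U=W/L$, and for any subspace $S$ let $\bar S$ be the image of $S\cap W$ in $U$.

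Let $P$ be a set of nonzero vectors of $U$. A $k$-space $S$ *concentrates on* $P$ iff $S\cap L=0$ and more than a $1/q$ fraction of the nonzero vectors of $\bar S$ are in $P$. A list of $k$-spaces is *scattered* iff, for every zoom of order at most $k/4$ and every $P$ with $|P|\le6q^{1-\tau}|U|$, fewer than $D$ entries of the list concentrate on $P$.

**Lemma 3** *A list of at most $Q$ independent uniformly random $k$-spaces is scattered with probability at least $1-2^{-D}$.*

*Proof:* Fix the zoom and $P$, and let $S$ be uniform. Condition on $S\cap L=0$ and on the dimension of $\bar S$, which is at least $3k/4$. Then $\bar S$ is uniform among the subspaces of $U$ of that dimension, because every automorphism of $U$ is induced by an automorphism of $F^m$ preserving $L$ and $W$.

Choose $k/2$ vectors of $\bar S$ in turn, each uniformly from outside the span of the previous ones. They form a uniform linearly independent tuple in $U$, so all lie in $P$ with probability at most $(12q^{1-\tau})^{k/2}$. On the other hand, if $S$ concentrates on $P$ then each choice lies in $P$ with conditional probability at least $1/q-q^{-1-k/4}\ge1/(2q)$. Therefore $S$ concentrates on $P$ with probability at most
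$$(24q^{2-\tau})^{k/2}\le q^{-\tau k/4}=q^{-r^5/64}\le1/Q .$$

The probability that $D$ or more entries do so is at most $\binom QDQ^{-D}\le1/D!\le2^{-4D}$. There are at most $2^{3D}$ choices of $L$, $W$ and $P$. □

### 3.2 The Points

**Proposition 4** *For $2\le n\le Q$ there is a set $V$ of $n$ points in $\{0,1\}^d$, $d=R\lambda2^m+4\lceil\lg n\rceil$, divided into sources and sinks, and a $k$-space $S_u$ for each $u\in V$, such that*

*a) the spaces of the sources form a scattered list, as do those of the sinks;*

*b) if $u\prec v$ then $u$ is a source, $v$ is a sink, and $S_u\perp S_v$;*

*c) there are at least $n^2/D^R$ comparable pairs.*

*Proof:* Take $\lfloor n/2\rfloor$ sources and $\lceil n/2\rceil$ sinks. Give each $u$ an independent uniform $k\times m$ matrix $M_u$ of rank $k$ over $F$, with row space $S_u$.

Give each point a distinct label, consisting of a $\lceil\lg n\rceil$-bit string followed by its complement. The first $4\lceil\lg n\rceil$ coordinates of a source are its label followed by zeros, and those of a sink are ones followed by its label. Thus the points are distinct, and only a source can precede only a sink.

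The other coordinates are indexed by pairs $(i,e)$ with $1\le i\le R\lambda$ and $e\in\mathbb F_2^m$. Apply $\alpha_i$ and $\beta_i$ to vectors entrywise.

- A source $u$ has a 1 in coordinate $(i,e)$ iff $e=\alpha_i(x)$ for some row $x$ of $M_u$.
- A sink $v$ has a 1 there iff $e\cdot\beta_i(x')=0$ for every row $x'$ of $M_v$.

Hence $u\prec v$ iff $\alpha_i(x)\cdot\beta_i(x')=0$ for all $i$ and all rows $x$ of $M_u$ and $x'$ of $M_v$. By (2) this implies $x\cdot x'=0$, proving b).

Given $M_u$, each row of $M_v$ must satisfy $R\lambda k$ homogeneous linear equations over $\mathbb F_2$. At least $q^{m-Rk}$ vectors do so, and fewer than $q^k$ are in the span of the earlier rows. Since $k<m-Rk$,
$$\Pr[u\prec v]\ge(q^{-Rk}/2)^k\ge\sigma,\qquad\text{where }\sigma=q^{-(R+1)h}.$$
So with probability at least $\sigma/2$, at least a $\sigma/2$ fraction of the source–sink pairs are comparable. As $\sigma/2>2\cdot2^{-D}$, Lemma 3 shows that some outcome has this property and satisfies a). It has at least $\sigma n^2/10\ge n^2/D^R$ comparable pairs. □

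### 3.3 Isotonic Functions from Flags

A *flag* is a pair $z=(Y,Z)$, where $Y\subset Z\subset F^m$, $\dim Y=h$ and $\dim Z=h+1$. Its *dual* $(Z^\perp,Y^\perp)$ is also a flag. Define $g_z:V\to\{0,1\}$ by
$$\begin{aligned} g_z(u)=1&\iff S_u\cap Z\not\subseteq Y &&\text{for a source } u,\\ g_z(v)=0&\iff S_v\cap Y^\perp\not\subseteq Z^\perp&&\text{for a sink } v.\end{aligned}$$

This function is isotonic. If $g_z(u)=1$ and $g_z(v)=0$, take $x\in S_u\cap Z$ outside $Y$ and $x'\in S_v\cap Y^\perp$ outside $Z^\perp$. Since $Y$ and $x$ span $Z$, we have $x\cdot x'\ne0$. By Proposition 4 b), $u\not\prec v$.

From now on $\mathbf E$ and $\Pr$ refer to a uniformly random flag unless stated otherwise. Its dual is then uniform too. For a $k$-space $S$ let
$$K(S,Z)=\frac{|S\cap Z|-1}{\mu},\qquad \mu=\frac{(q^k-1)(q^{h+1}-1)}{q^m-1}\le q^{k-h}\le\frac1q .$$

**Lemma 5** *For every $k$-space $S$ we have $0\le K(S,Z)\le D$ and $\mathbf EK(S,Z)=1$. Further,*
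$$\Pr[S\cap Z\ne0]\le1/q\qquad\text{and}\qquad \mathbf E\big[K(S,Z)\,\mathbf 1(S\cap Z\subseteq Y)\big]\le1/q .$$

*Proof:* The expected number of nonzero vectors in $S\cap Z$ is $\mu$, and $(q^k-1)/\mu\le D$. This gives all but the last claim. Given $Z$, the space $Y$ is a uniform hyperplane of $Z$, and contains a given nonzero vector of $Z$ with probability at most $1/q$. □

Thus a source $u$ usually has $g_z(u)=0$, but usually has $g_z(u)=1$ once the flags are weighted by $K(S_u,Z)$.

## 4 Reversing Comparable Pairs

**Theorem 6** *Let $V$ be as in Proposition 4, and let $a,\rho\ge1$ satisfy $32a\rho\le q$. A formulation for $V$ of size $N$ and width at most $a$ can $\rho$-enforce at most $D^3(N+2n)$ comparable pairs.*

The proof rests on the following lemma, which is proven in Section 4.1. It says that, for almost every entry of a scattered list, weighting by $K$ can increase an average but can hardly decrease it.

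**Lemma 7** *Let $y$ map the $(h+1)$-spaces of $F^m$ into a real vector space with a Euclidean seminorm, where $\|y(Z)\|\le Q^2$ for all $Z$ and $\mathbf E\|y(Z)\|\le1$. Let $\Gamma$ be the set of nonnegative combinations of values of $y$. Call a $k$-space $S$* fair *iff*
$$\mathbf E[K(S,Z)y(Z)]-\mathbf Ey(Z)\in\Gamma+\{v:\|v\|\le6/q\}.$$
*Then at most $qD$ entries of a scattered list are not fair.*

*Proof of Theorem 6:* Add the $2n$ constraints $g(v)\ge0$ and $1-g(v)\ge0$, which have width 1. Let $N'=N+2n$. We may assume $D^3N'\le n^2$, since otherwise there is nothing to prove.

For each flag $z$ choose a solution $\xi(z)$ extending $g_z$, and let $y_i(z)\in C_i$ be its value in constraint $i$. Let $\|\cdot\|_i$ be a seminorm satisfying (1) for the random vector $y_i(z)$. Let $I(z)=1$ if $\|y_i(z)\|_i\le aQ^2$ for every $i$, and $I(z)=0$ otherwise. By Markov's inequality,
$$\Pr[I=0]\le N'/Q^2\le D^{-3}.$$

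For each $i$ apply Lemma 7 twice. For the sources use the conditional expectation of $Iy_i/a$ given $Z$, and for the sinks use its conditional expectation given $Y^\perp$. In both cases $\Gamma\subseteq C_i$. At most $qD$ sources and $qD$ sinks are not fair for constraint $i$. Therefore all but $N'q^2D^2\le N'D^3$ comparable pairs $u\prec v$ have the property that, for every $i$, at least one of $u$ and $v$ is fair for constraint $i$. We show that such a pair is not $\rho$-enforced.

Write $K_u=K(S_u,Z)$ and $K_v=K(S_v,Y^\perp)$, and let
$$\eta=7a/q,\qquad \omega(z)=I(z)\,(K_u+K_v-1)+\eta .$$
By Lemma 5, $\mathbf E\omega\ge1-2D\cdot D^{-3}+\eta\ge1$. Let
$$\xi^*=\mathbf E[\omega\,\xi]/\mathbf E\omega .$$
This is an affine combination of solutions, so it satisfies the linear equations.

Consider constraint $i$, and suppose that $u$ is fair for it; the other case is symmetric. Then
$$\mathbf E[\omega y_i]=\big(\mathbf E[K_uIy_i]-\mathbf E[Iy_i]\big)+\mathbf E[K_vIy_i]+\eta\,\mathbf Ey_i .$$
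The first term is an element of $C_i$ plus a vector $v'$ in the span of the values of $y_i$, with $\|v'\|_i\le6a/q<\eta$. The second term is in $C_i$. By (1), $v'+\eta\,\mathbf Ey_i\in C_i$. Hence $\xi^*$ satisfies constraint $i$.

Thus $\xi^*$ is a solution, and its function $g^*$ is feasible and $[0,1]$-valued. By Lemma 5,
$$\begin{aligned}\mathbf E[\omega\,(1-g_z(u))]&\le\mathbf E[K_u(1-g_z(u))]+\mathbf EK_v-\mathbf E[I\,(1-g_z(u))]+\eta\\&\le\frac1q+1-\Big(1-\frac1q-D^{-3}\Big)+\eta\ \le\ \frac{10a}q .\end{aligned}$$
So $g^*(u)\ge1-10a/q$. The same calculation with the dual flag gives $g^*(v)\le10a/q$. Therefore $g^*(u)-g^*(v)\ge1-20a/q>1-1/\rho$. □

### 4.1 Fair Spaces

We first divide the $(h+1)$-spaces into pieces on which the following lemma applies. Its proof is in Section 4.2.

**Lemma 8** *Let $U$ be a finite vector space over $F$, let $3h/4\le h'<\dim U$, and put $\theta=(q^{h'}-1)/(|U|-1)$. Let $w$ be a probability distribution on the $h'$-spaces $X$ of $U$ such that*

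*i) $w$ is at most $Q^3$ times the uniform distribution;*

*ii) $\Pr_w[x\in X]\le B\theta$ for every nonzero $x\in U$;*

*iii) $\Pr_w[X\subseteq H]\le Bq^{-h'}$ for every hyperplane $H$ of $U$.*

*Let $e(X)$ be vectors of length at most 1 in a Euclidean space, and for $x\ne0$ let*
$$f(x)=\sum_Xw(X)\,e(X)\left(\frac{\mathbf 1(x\in X)}\theta-1\right).$$
*Then the average of $\|f(x)\|$ over nonzero $x\in U$ is at most $6q^{-\tau}$.*

*Proof of Lemma 7:* The *mass* of a family $\mathcal A$ of $(h+1)$-spaces is $\mathbf E[\|y\|\mathbf 1_{\mathcal A}]$. We form pieces greedily. Let $w'(Z)=\|y(Z)\|$ if $Z$ is not yet in a piece, and $w'(Z)=0$ otherwise. While $\mathbf Ew'>1/q$, choose a zoom maximizing
$$B^{-\text{order}}\cdot(\text{average of }w'\text{ over its members}),$$
and let its unassigned members be the next piece. Each piece has positive mass, so the process ends, leaving a remainder of mass at most $1/q$.

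Fix a piece $\mathcal A$, with mass $M$ and zoom $(L,W)$. Comparing with the zoom of order 0 shows that the average of $w'$ over the members is at least $B^{\text{order}}/q$. It is also at most $Q^2$. Thus $B^{\text{order}}\le Q^3$, i.e., the order is at most $k/4$.

The map $Z\mapsto\bar Z$ identifies the members with the $h'$-spaces of $U=W/L$, where $h'=h+1-\dim L\ge3h/4$. Normalize $w'$ to a probability distribution $w$ on them. Condition i) of Lemma 8 holds because $qQ^2\le Q^3$. Enlarging $L$ or shrinking $W$ by one dimension multiplies the average of $w'$ by at most $B$, by the choice of the zoom. This gives ii) and iii).

For nonzero $x\in U$ define
$$G(x)=\frac{\mathbf E[y\,\mathbf 1_{\mathcal A}\,\mathbf 1(x\in\bar Z)]}{\theta M},\qquad G_0=\frac{\mathbf E[y\,\mathbf 1_{\mathcal A}]}M .$$
Then $G(x)\in\Gamma$ and $\|G_0\|\le1$. Apply Lemma 8 with $e=y/\|y\|$, working modulo the vectors of seminorm 0. It shows that $\|G(x)-G_0\|$ has average at most $6q^{-\tau}$. Hence
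$$P=\{x\ne0:\|G(x)-G_0\|>1/q\}$$
has at most $6q^{1-\tau}|U|$ elements. Call $S$ *exceptional* for the piece iff it concentrates on $P$. Fewer than $D$ entries of the list are exceptional.

Let $\Delta=\mathbf E[K(S,Z)y\mathbf 1_{\mathcal A}]-\mathbf E[y\mathbf 1_{\mathcal A}]$. We claim that if $S$ is not exceptional then $\Delta$ is within $4M/q$ of an element of $\Gamma$.

If $S\cap L\ne0$ then $K(S,Z)\ge1$ throughout the piece, so $\Delta\in\Gamma$.

Otherwise $|S\cap Z|=|\bar S\cap\bar Z|$ for every member $Z$, and so
$$\Delta=M\left(\frac\theta\mu\sum_{x\in\bar S\setminus\{0\}}G(x)-G_0\right).$$
Let $T$ be the set of nonzero vectors of $\bar S$ outside $P$, and let $j=\operatorname{codim}W$. Then
$$\theta\ge(1-1/q)q^{j-h},\qquad |T|\ge(1-1/q)^2q^{k-j},\qquad\mu\le q^{k-h},$$
so $\theta|T|/\mu\ge1-3/q$. Let $G_1$ be the average of $G$ over $T$. Since every $G(x)$ is in $\Gamma$,
$$\Delta\in\Gamma+M\big((1-3/q)G_1-G_0\big).$$
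As $\|G_1-G_0\|\le1/q$ and $\|G_0\|\le1$, the claim follows.

If $S$ is exceptional then $\Delta$ is still within $M$ of an element of $\Gamma$, namely its first term. The same holds for the remainder. The masses sum to at most 1, so $S$ is fair whenever the pieces for which it is exceptional have total mass at most $1/q$. Summed over the list, these total masses are at most $D$. Therefore at most $qD$ entries are not fair. □

### 4.2 Spread Distributions

*Proof of Lemma 8:* It suffices to prove the bound $3q^{-\tau}$ when the $e(X)$ are real numbers in $[-1,1]$. Indeed, Grothendieck's inequality [21] states that if $\sum A_{ij}s_it_j\le\sigma$ for all $s_i,t_j\in[-1,1]$, then $\sum A_{ij}\langle s_i,t_j\rangle\le2\sigma$ for all vectors of length at most 1. Apply it to the matrix $w(X)(\mathbf 1(x\in X)/\theta-1)/(|U|-1)$.

So let $f$ be real, and set $f(0)=0$. For any function $\phi$ on $U$,
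$$\operatorname*{avg}_{U\setminus\{0\}}f\phi=\sum_Xw(X)e(X)\Big(\operatorname*{avg}_{X\setminus\{0\}}\phi-\operatorname*{avg}_{U\setminus\{0\}}\phi\Big). \tag{3}$$
Taking $\phi=1$ shows that $f$ has mean zero, and ii) gives $|f|\le2B$.

A nontrivial additive character of $U$ has the form $(-1)^{\operatorname{Tr}\psi(x)}$, for a nonzero $F$-linear functional $\psi$. Its average over $X\setminus\{0\}$ is 1 if $X\subseteq\ker\psi$, and is $-1/(q^{h'}-1)$ otherwise. By (3) and iii), every Fourier coefficient of $f$ is at most $3Bq^{-h'}$ in absolute value. Thus $f_0=f/(2B)$ satisfies
$$|f_0|\le1,\qquad|\hat f_0|\le2q^{-3h/4}.$$

Let $A(X)$ be the average of $f_0$ over $X$. We will show that $A(X)$ is small under $w$. Put $\ell=2r^3$. For $\mathbf x\in U^\ell$ and $c\in F^\ell$ write $c\cdot\mathbf x=\sum_ic_ix_i$, and let $A(\mathbf x)$ be the average of $f_0(c\cdot\mathbf x)$ over nonzero $c$.

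*Step 1: for uniform $\mathbf x\in U^\ell$, $\mathbf EA(\mathbf x)^r\le q^{-h/2}$.*

The left side is the average, over independent nonzero $c^1,\dots,c^r\in F^\ell$, of
$$\mathbf E_{\mathbf x}\prod_{j=1}^rf_0(c^j\cdot\mathbf x). \tag{4}$$
If the $c^j$ have rank at most $r/2$ then some $r/2$ of them span the others. This has probability at most $2^rq^{(r/2-\ell)r/2}\le q^{-3h/4}$.

Otherwise choose a basis from among the $c^j$. It has more elements than there are remaining vectors, so some basis vector, say $c^1$, is outside the span of the remaining vectors. It is also outside the span of the other basis vectors. Hence there are $s,t\in F^\ell$ with $c^1\cdot s=c^1\cdot t=1$ such that each $c^j$, $j>1$, is orthogonal to $s$ or to $t$.

Replace each $x_i$ by $x_i+s_ix+t_ix'$, with $x,x'$ independent and uniform in $U$. This does not change the distribution. For fixed $\mathbf x$ the product in (4) becomes
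$$f_0(c^1\cdot\mathbf x+x+x')\,f_1(x)\,f_2(x'),\qquad|f_1|,|f_2|\le1 .$$
By Fourier expansion, Cauchy–Schwarz and Parseval, its mean is at most $\max|\hat f_0|$ in absolute value. Altogether $\mathbf EA(\mathbf x)^r\le3q^{-3h/4}\le q^{-h/2}$.

*Step 2: for uniform $X$, $\mathbf E\,(A(X)^r-q^{-h/2})_+^{\,b}\le q^{-hb/2}$, where $b=r/8$.*

Choose $\mathbf x^1,\dots,\mathbf x^b$ independently and uniformly from $X^\ell$. Let $J$ indicate that their $\ell b=h/4$ vectors are linearly independent, and let $\Pi=J\prod_jA(\mathbf x^j)^r$.

Given $X$, each $A(\mathbf x^j)$ has mean $A(X)$, so $A(\mathbf x^j)^r$ has mean at least $A(X)^r$, as $r$ is even. Given the earlier tuples, $\mathbf x^j$ creates a linear dependence with probability at most $q^{h/4-h'}\le q^{-h/2}$. Since $0\le A(\mathbf x^j)^r\le1$, averaging out the tuples from last to first gives
$$\mathbf E[\Pi\mid X]\ge(A(X)^r-q^{-h/2})_+^{\,b}.$$

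For uniform $X$, and given $J=1$, the vectors form a uniform linearly independent tuple in $U$. Independence is no more likely for vectors drawn from $X$ than for vectors drawn from $U$. So $\mathbf E\Pi$ is at most the mean of $\prod_jA(\mathbf x^j)^r$ for independent uniform $\mathbf x^j\in U^\ell$. By Step 1 this is at most $q^{-hb/2}$.

*Step 3: conclusion.*

Since $Q^3=q^{hb/4}$, Step 2 and i) give
$$\mathbf E_w(A(X)^r-q^{-h/2})_+^{\,b}\le q^{-hb/4}.$$
By Jensen's inequality $\mathbf E_wA(X)^r\le2q^{-h/4}$, and then $\mathbf E_w|A(X)|\le2q^{-h/(4r)}=2q^{-4\tau}$. Taking $\phi=f$ in (3),
$$\operatorname*{avg}_{U\setminus\{0\}}f^2\le4B\,\mathbf E_w|A(X)|\le8q^{-2\tau}.$$
Hence the average of $|f|$ is at most $3q^{-\tau}$. □

## 5 Regression and Vertex Cover

**Theorem 9** *For every $0<\epsilon\le1$ there are $c$ and $\delta=\Omega(\epsilon^5)$ such that, for all sufficiently large $n$, there is a set $V$ of $n$ points in $\{0,1\}^d$, $d\le c\lg n$, with the following properties. For any formulation for $V$ of size at most $n^{2-\epsilon}$ and width at most $n^\delta$,*

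*a) all but an $n^{-\epsilon/2}$ fraction of the comparable pairs fail to be $n^\delta$-enforced;*

*b) there is feasible data $f:V\to[0,1]$ whose unweighted $L_\infty$ distance from every isotonic function exceeds $(1-n^{-\delta})/2$.*

*Further,*

*c) the comparability graph of $V$ is bipartite. Any system of this size and width which allows the characteristic vectors of all of its vertex covers has integrality gap greater than $n^\delta$, for some 0/1 vertex weights.*

*Proof:* Let $r$ be the least multiple of 96 such that $r\ge R$ and
$$96(2r^4+1)(R+3)/r^5<\epsilon/2 .$$
Then $r=O(1/\epsilon)$. Let $q\ge32$ be the least power of 2 with $Q\ge n$, so $q=\Theta(n^{96/r^5})$. Put $\delta=40/r^5$.

For large $n$ we have $32n^{2\delta}\le q$ and $3D^{R+3}\le n^{\epsilon/2}$. Since $m$ is fixed and $\lambda=O(\log n)$, the set in Proposition 4 has dimension $O_\epsilon(\log n)$. It has at least $n^2/D^R$ comparable pairs, and by Theorem 6 at most $3D^3n^{2-\epsilon}$ are $n^\delta$-enforced. This proves a).

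For b), take a pair $u\prec v$ which is not enforced and a feasible $f$ with $f(u)-f(v)>1-n^{-\delta}$. An isotonic function must differ from $f$ by at least half of this amount at $u$ or at $v$.

For c), substitute $x_u=1-g(u)$ at sources and $x_v=g(v)$ at sinks. This identifies the vertex covers with the isotonic 0/1 functions. By a), there is an edge $uv$ and an allowed $x\in[0,1]^V$ with $x_u+x_v<n^{-\delta}$. Give $u$ and $v$ weight 1 and all other vertices weight 0. Every vertex cover has weight at least 1. □

In b), minimizing any $L_p$ distance to $f$ over the formulation returns $f$ itself and reports error 0. The true $L_\infty$ regression error is within $n^{-\delta}/2$ of the largest possible, since the constant $1/2$ is within $1/2$ of all data in $[0,1]$.

**Theorem 10** *Let $d,a,\rho\ge1$ be functions of $n$. Let $N(n)$ be the least number such that every set of $n$ points in $d$-dimensional space has a formulation, of size at most $N(n)$ and width at most $a$, which $\rho$-enforces all comparable pairs. Then*
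$$N(n)=n^{2-o(1)}\iff d=\omega(\log n),\ \ a=n^{o(1)},\ \text{ and }\ \rho=n^{o(1)} .$$

*Proof:* Listing the pairs shows that $N(n)\le n^2$. If the three conditions hold then for each $\epsilon>0$ and all large $n$, Theorem 9 applies after padding the points with zero coordinates. Thus $N(n)>n^{2-\epsilon}$.

If one fails then there is a $c>0$ such that $d\le c\lg n$, $a\ge n^c$, or $\rho\ge n^c$ for infinitely many $n$. For these $n$, Proposition 2 gives $N(n)=O(n^{2-\epsilon})$ for a fixed $\epsilon>0$. □

Letting $r$ grow instead of $q$ gives an explicit bound, which nearly meets the upper bound of [1].

**Corollary 11** *For all large $n$ there is a bipartite graph on $n$ vertices whose stable set polytope has extension complexity at least $n^2/2^{O(\lg^{4/5}n)}$.*

*Proof:* Take $q=32$, $a=\rho=1$, and the least admissible $r$ with $Q\ge n$. Then $r=O(\lg^{1/5}n)$ and $D=2^{O(\lg^{4/5}n)}$. Stable sets are complements of vertex covers. So, by the substitution in Theorem 9 c), a linear extension with $N$ inequalities gives a formulation of width 1 which 1-enforces all comparable pairs. By Theorem 6, $N+2n\ge n^2/D^{R+3}$. □

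## 6 Final Comments

The rendezvous graph shows that multidimensional ordering has a concise description when the dimension is fixed. Once the dimension is superlogarithmic there are point sets for which no formulation of subpolynomial width is much more concise than the list of comparable pairs, even if it need only prevent nearly complete reversals. On the same sets a single semidefinite constraint of order $n+1$ is exact [15], so they also separate one large semidefinite block from many small ones.

These are worst-case results about size, not running time. They do not apply to algorithms which choose constraints after seeing the data. The failure exhibited is at one comparable pair at a time, so it concerns the $L_\infty$ metric and weighted objectives, and says nothing about average error over all points. The point sets are obtained at random, and the constants are far too large to say anything about practical values of $n$.

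The proof gives $\delta=\Omega(\epsilon^5)$ and $c=2^{O(\epsilon^{-4})}$, while Proposition 2 shows that $\delta=O(\epsilon)$ is necessary. The exact tradeoff is open. Stout's question for fixed $d\ge3$, concerning the number of logarithmic factors needed, is not addressed by this method.

## Appendix: Logarithmic Dimension

Proposition 2 c) uses the divide-and-conquer scheme of Impagliazzo, Lovett, Paturi and Schneider [16], later sharpened by Chan [7]. It is included to make Theorem 10 self-contained.

*Proof of Proposition 2 c):* A *rendezvous* is a pair of sets $A,A'\subseteq V$ such that every point of $A$ is componentwise at most every point of $A'$. One auxiliary variable $t$, with the $|A|+|A'|$ inequalities $g(u)\le t\le g(v)$ for $u\in A$ and $v\in A'$, enforces all of its pairs and allows every isotonic function. Call $|A|+|A'|$ its *cost*.

Choose $0<\epsilon\le1/8$ so small that $\gamma=56\epsilon^{8/5}$ satisfies $\gamma\le1/2$ and $2c\gamma\le\epsilon/2$. Suppose $|A|=x$ and $|A'|=y$, and all but $j$ coordinates are already known to satisfy the required inequality for every pair in $A\times A'$. We show, by induction on $x+y+j$, that the pairs in $A\times A'$ satisfying all $d$ inequalities can be covered at cost at most
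$$\Psi(x,y,j)=\frac4\gamma(1-\gamma)^{-j}\big(x^{1-\epsilon}y+xy^{1-\epsilon}\big).$$
This is clear if $xy=0$ or $j=0$.

Otherwise sort the disjoint union of $A$ and $A'$ by one of the $j$ coordinates, putting elements of $A$ first in ties. Give elements of $A$ weight $1/x$ and elements of $A'$ weight $1/y$, and cut the list where the accumulated weight is 1. Remove an element at the cut, covering its pairs at cost at most $x+y$. For some $\alpha\in[0,1]$, the lower and upper parts satisfy
$$|A_-|\le(1-\alpha)x,\qquad|A_+|\le\alpha x,\qquad|A'_-|\le\alpha y,\qquad|A'_+|\le(1-\alpha)y .$$

Every pair in $A_+\times A'_-$ violates the inequality in this coordinate, and every pair in $A_-\times A'_+$ satisfies it. Recurse on $(A_-,A'_-)$ and $(A_+,A'_+)$ with $j$ coordinates, and on $(A_-,A'_+)$ with $j-1$. The cost is at most $H\,\Psi(x,y,j)+x+y$, where
$$H=\alpha(1-\alpha)^{1-\epsilon}+\alpha^{1-\epsilon}(1-\alpha)+(1-\gamma)(1-\alpha)^{2-\epsilon}.$$

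We have $(1-\alpha)^{1-\epsilon}\le1-\alpha+\epsilon\alpha$ and $\alpha^{1-\epsilon}\le\alpha+\epsilon\alpha^{1-\epsilon}\ln(1/\alpha)\le\alpha+3\epsilon\alpha^{3/4}$. Therefore
$$H\le1-\alpha^2-\gamma(1-\alpha)^2+4\epsilon\alpha^{3/4}.$$
Considering whether $\alpha^{5/4}\ge8\epsilon$ shows that $4\epsilon\alpha^{3/4}\le\alpha^2/2+\gamma/4$. Also $\alpha^2/2+\gamma(1-\alpha)^2\ge\gamma/2$. Hence $H\le1-\gamma/4$. Since $\gamma\Psi/4\ge x+y$, the induction is complete.

Finally take $A=A'=V$ and $j=d\le c\lg n$. As $(1-\gamma)^{-d}\le2^{2\gamma d}\le n^{\epsilon/2}$, the total cost is at most $(8/\gamma)n^{2-\epsilon/2}$. □
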